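# ASYMPTOTIC MINIMAXITY OF QUASI-LIKELIHOOD FOR BINARY SPATIAL DATA

Claude

*Autonomous unpublished manuscript*

Quasi-likelihood is optimal among linear estimating equations. This paper compares it with all procedures when the data are one realization of a binary field with logistic means and given correlations. We assume bounded nondegenerate covariates, a correlation matrix of bounded norm, and that slightly stronger correlations could still be realized by binary variables. For exponentially decaying correlations on a grid with a positive fraction of sites observed, the quasi-likelihood estimate is locally asymptotically minimax over exponentially mixing fields, provided that the mixing constant may be arbitrarily large. The lower bound persists among fields that resemble any prescribed member of the model on windows of fixed size. If mixing is dropped and only the two moments are specified, the problem reduces asymptotically to a single observation with unknown mean and bounded covariance. Quasi-likelihood then remains minimax for truncated quadratic loss, and we obtain the exact limits of one-sided testing and of interval estimation. In particular, the best valid 95% interval has worst-case expected length 5.96 standard errors, against 3.92 for the Wald interval.

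**1. Introduction.** An ecologist who has mapped two species over a forest may ask whether the presence of one is related to the presence of the other. There is only one map, and neighboring sites are dependent. Lin and Clayton [12] treated this problem by logistic regression with an exponential correlation model, and gave a normal limit for the quasi-likelihood (QL) estimate under a condition on cumulants. Their method is attractive because it uses only means and covariances. It leaves two questions open. Could some other procedure extract more from the same specification? And what inference is possible if the two moments are really all that is known?

To fix the setting, let $\mathbf Y=(Y_1,\dots,Y_N)^T$ be binary responses at sites $\mathbf s_1,\dots,\mathbf s_N$. Their means satisfy $\operatorname{logit}\theta_i=\mathbf t_i^T\beta$ with $\beta\in R^p$, and their correlation matrix $\Gamma=(\gamma_{ij})$ does not involve $\beta$. Let $\mathbf T$ have rows $\mathbf t_i^T$, and put $\Sigma=\operatorname{diag}\{\theta_i(1-\theta_i)\}$, $\mathbf V=\Sigma^{1/2}\Gamma\Sigma^{1/2}$ and $\mathbf P=\partial\theta/\partial\beta=\Sigma\mathbf T$. The quasi-score and its covariance are

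$$\mathbf U(\beta)=\mathbf P^T\mathbf V^{-1}(\mathbf Y-\theta),\qquad \mathbf I(\beta)=\mathbf P^T\mathbf V^{-1}\mathbf P.$$

The QL estimate $\hat\beta$ is the root of $\mathbf U$ nearest to the ordinary logistic regression estimate, and is arbitrary if either fails to exist.

The classical optimality theory of Wedderburn [19], McCullagh [13] and Godambe and Heyde [6] concerns restricted classes of estimating equations, and that of Hansen [8] concerns unbiased estimates. Chamberlain [2] obtained the efficiency bound for independent replicates. Greenwood and Wefelmeyer [7] studied efficiency of empirical averages for Gibbs fields. When the covariance is a known function of $\beta$, as it is here, the existing results point away from QL: quadratic equations generally improve on it for independent data [3] and for Markov chains [20]. Closest in spirit to our work is Müller [15], who found optimal tests over all laws for which a given statistic has a given weak limit. His laws need not satisfy moment restrictions or mixing conditions. We know of no earlier sharp minimax bound for a marginal model observed once.

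The difficulty is to find least favorable laws. Binary data offer no Gaussian submodel. The likelihood of Fitzmaurice and Laird [5] has a score of QL form, but its correlations move with $\beta$. We must match $N(N+1)/2$ moments exactly, inside a set of attainable moments that has no simple description [1, 4].

Our main tool is Lemma 2.2. It removes almost all the variance of the quasi-score from an arbitrary binary field while changing each response with small probability. The variance can then be put back with any distribution we choose. Section 2 uses this device to prove the minimax theorems. Section 3 applies them to tests of independence, and the Appendix constructs the least favorable mixing fields.

**2. Minimaxity of quasi-likelihood estimates.** We work near a fixed value $\beta^*$. Matrices written without an argument are evaluated there. The sites, $\mathbf T$ and $\Gamma$ may change with $N$, but $p$ and the constants $K$ and $\eta$ below may not.

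NOTATION. The symbol $\preceq$ denotes the positive semidefinite order, and $\mathrm{Id}$ is the identity. We write $|\cdot|$ for Euclidean length, and $\|\cdot\|$ for the operator norm of a matrix or the total variation distance between laws. Distances between sites are taken in the $L_\infty$ norm.

ASSUMPTION 2.1. $|\mathbf t_i|\le K$ for all $i$, and $\mathbf T^T\mathbf T\succeq (N/K)\,\mathrm{Id}$.

ASSUMPTION 2.2. $\|\Gamma\|\le K$. For some $\eta>0$ and every $N$, there is a binary vector with mean $\theta(\beta^*)$ and correlations $(1+\eta)\gamma_{ij}$, $i\ne j$.

The second part says that the model exists with a little room to spare. Lemma 3.1 gives an explicit sufficient condition. The assumptions imply that $\theta_i\in[c,1-c]$ for some $c>0$ and that $\Gamma\succeq\eta(1+\eta)^{-1}\mathrm{Id}$. Hence the eigenvalues of $\mathbf V$ and $\mathbf I/N$ are bounded away from zero and infinity. Only the results on mixing fields need any geometry.

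ASSUMPTION 2.3. The sites are distinct and fill at least a fraction $1/K$ of a rectangular grid in $Z^d$, all of whose sides tend to infinity. Moreover, $|\gamma_{ij}|\le K\exp\{-\operatorname{dist}(i,j)/K\}$.

NOTATION. (a) Let $\mathbf R$ be the lower triangular Cholesky factor of $\mathbf I^{-1}$, and put $\beta_h=\beta^*+\mathbf Rh$. The first coordinate of $\beta_h$ is $\beta_1^*+h_1\,\mathrm{se}$, where $\mathrm{se}^2=(\mathbf I^{-1})_{11}$.

(b) $\mathcal M(h)$ is the set of all laws on $\{0,1\}^N$ with mean $\theta(\beta_h)$ and correlation matrix $\Gamma$.

(c) $\mathcal W(M)$ is the set of laws for which

$$|\Pr(F\cap F')-\Pr(F)\Pr(F')|\le M(\#A+\#A')\exp\{-\operatorname{dist}(A,A')/M\}$$

whenever the events $F$ and $F'$ depend only on the responses in the sets $A$ and $A'$, respectively.

(d) A binary vector *realizes* $(\mathbf m,\mathbf C)$ if its mean is $\mathbf m$ and its covariance matrix agrees with $\mathbf C$ off the diagonal. Mixing laws with a common mean averages their matrices $\mathbf C$.

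The next two lemmas use Assumptions 2.1 and 2.2. They apply with the same constants to any subset of the sites, with $\theta$ and $\mathbf V$ restricted to that subset.

LEMMA 2.1. *For each $L\ge1$ there is $\varepsilon\in(0,1)$, independent of $N$, such that $(\mathbf m,\mathbf V+\Delta)$ can be realized whenever*

$$\max_i|m_i-\theta_i|\le\varepsilon,\qquad -\varepsilon\,\mathrm{Id}\preceq\Delta\preceq L\,\mathrm{Id},\qquad \max_i\Delta_{ii}\le\varepsilon .$$

PROOF. Let $\mathbf Y^+$ be the vector in Assumption 2.2, and put $x=(1+\eta)^{-1/3}$. Given $\mathbf Y^+$, draw independent Bernoulli variables with probabilities $m_i+x(Y_i^+-\theta_i)$. These lie in $[0,1]$ if $\varepsilon\le(1-x)c$. The result realizes $(\mathbf m,\mathbf V/x)$.

For a second law we use Krivine's sine device [10]. Put $\lambda=2\pi/\{c^2(1-x)\}$, and consider the matrix with unit diagonal and off-diagonal entries $\sin(\lambda\Delta_{ij})$. Since $\Delta+\varepsilon\,\mathrm{Id}\succeq0$, we have $|\Delta_{ij}|\le2\varepsilon$. Also $\sum_j\Delta_{ij}^2\le L^2$, so

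$$\sum_j|\sin(\lambda\Delta_{ij})-\lambda\Delta_{ij}|\le\lambda^3\varepsilon L^2/3 .$$

The smallest eigenvalue of the matrix is therefore at least $1-2\lambda\varepsilon-\lambda^3\varepsilon L^2/3$. For small $\varepsilon$ it is the correlation matrix of a centered Gaussian vector $\mathbf G$, and the arcsine formula gives $E(\operatorname{sign}G_i\operatorname{sign}G_j)=2\lambda\Delta_{ij}/\pi$ for $i\neq j$. Conditionally independent Bernoulli variables with probabilities $m_i+(c/2)\operatorname{sign}G_i$ then realize $(\mathbf m,\Delta/(1-x))$. Mix the two laws with weights $x$ and $1-x$. □

Lemma 2.1 lowers the covariance only slightly. The next lemma lowers it almost to zero in $p$ directions, with no condition on higher moments.

LEMMA 2.2. *For each $\delta\in(0,1)$ there is $\varepsilon>0$, independent of $N$, with the following property. Let $\mathbf Y$ realize $(\theta,\mathbf V)$. Let $\mathbf B$ have $p$ columns and rows $\mathbf b_i^T$, and let $\Delta$ be symmetric, with*

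$$\mathbf B\mathbf B^T\preceq\mathbf V,\qquad \max_i|\mathbf b_i|\le\varepsilon,\qquad \max_i|m_i-\theta_i|\le\varepsilon,\qquad\|\Delta\|\le\varepsilon .$$

*Then some $\mathbf Y'$ realizes $(\mathbf m,\mathbf V-(1-\delta)\mathbf B\mathbf B^T+\Delta)$ and satisfies $\Pr(Y_i'\ne Y_i)\le2\delta$ for all $i$.*

PROOF. Let $\varepsilon_1$ be the constant of Lemma 2.1 for $L=(K+1)/\delta$, and set

$$\tau=\delta\varepsilon_1/4,\qquad \Lambda=\sqrt p/(\tau c),\qquad \varepsilon=\tau c/\{2(1+\Lambda)\}.$$

Write $\mathbf Z=\mathbf Y-\theta$ and $\mathbf S=\mathbf B^T\mathbf V^{-1}\mathbf Z$. Then $\operatorname{cov}(\mathbf Z,\mathbf S)=\mathbf B$ and $\operatorname{cov}(\mathbf S)\preceq\mathrm{Id}$. Consequently

$$\operatorname{cov}(\mathbf Z-\mathbf B\mathbf S)\preceq\mathbf V-\mathbf B\mathbf B^T,\qquad \Pr(|\mathbf S|>\Lambda)\le\tau^2c^2 .$$

Let $\mathbf X=(\mathbf Z-\mathbf B\mathbf S)1\{|\mathbf S|\le\Lambda\}$. Then $\operatorname{cov}(\mathbf X)\preceq E\mathbf X\mathbf X^T\preceq\mathbf V-\mathbf B\mathbf B^T$, and $|EX_i|\le\tau c/2$ by the Cauchy–Schwarz inequality. Define

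$$q_i=m_i+(1-\tau)(X_i-EX_i).$$

If $|\mathbf S|\le\Lambda$, then $q_i$ is within $\tau c$ of $\tau\theta_i+(1-\tau)Y_i$. Otherwise it is within $\tau c$ of $\theta_i$. Thus $q_i\in[0,1]$ and $E|q_i-Y_i|\le3\tau$.

Given $\mathbf Y$, draw independent $Y_i''\sim\text{Bernoulli}(q_i)$. This vector has mean $\mathbf m$, and $\Pr(Y_i''\ne Y_i)\le3\tau$. Because $q_i(1-q_i)\le|q_i-Y_i|$, its covariance matrix satisfies

$$\mathbf C=(1-\tau)^2\operatorname{cov}(\mathbf X)+\operatorname{diag}\{Eq_i(1-q_i)\}\preceq\mathbf V-\mathbf B\mathbf B^T+3\tau\,\mathrm{Id}.$$

The deficit $\mathbf D=\mathbf V-\mathbf B\mathbf B^T-\mathbf C$ therefore lies between $-3\tau\,\mathrm{Id}$ and $K\,\mathrm{Id}$. The variance of a binary variable is fixed by its mean, so

$$D_{ii}\le\theta_i(1-\theta_i)-m_i(1-m_i)\le\varepsilon.$$

Lemma 2.1 now realizes $(\mathbf m,\mathbf V+\{(1-\delta)\mathbf D+\Delta\}/\delta)$. Let $\mathbf Y'$ be drawn from this law with probability $\delta$, and let it equal $\mathbf Y''$ otherwise. □

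For a Markov kernel $Q$ from $R^p$ to $\{0,1\}^N$, let $QF$ be the law of the output when the input has law $F$. The first theorem shows that data from the model can be simulated from one observation on $R^p$, without knowledge of the parameter.

THEOREM 2.1. *Under Assumptions 2.1 and 2.2 there are kernels $Q_N$ such that, for every $H$,*

$$\inf_{\mu\in\mathcal M(h)}\|Q_NF-\mu\|\to0$$

*uniformly over $|h|\le H$ and over all laws $F$ on $R^p$ with mean $h$ and covariance $\preceq\mathrm{Id}$.*

PROOF. Take $\mathbf B=\mathbf P\mathbf R$. Its rows are $O(N^{-1/2})$ and $\mathbf B^T\mathbf V^{-1}\mathbf B=\mathrm{Id}$, so $\mathbf B\mathbf B^T\preceq\mathbf V$. By Lemma 2.2 there are $\delta_N\to0$ and laws $Q_N(w)$, for $|w|\le N^{1/4}$, that realize

$$(\theta+\mathbf Bw,\ \mathbf V-(1-\delta_N)\mathbf B\mathbf B^T).$$

The construction is measurable in $w$. For other $w$ put $Q_N(w)=Q_N(0)$.

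Let $F'$ be $F$ conditioned on $|w|\le N^{1/4}$, with mean $h'$ and covariance $\mathbf C'$. Uniformly in $F$, we have $\|F'-F\|\to0$, $h'-h\to0$ and $\mathbf C'\preceq(1+o(1))\mathrm{Id}$. The law $Q_NF'$ realizes $(\mathbf m,\mathbf V-\mathbf D)$, where

$$\mathbf m=\theta+\mathbf Bh',\qquad \mathbf D=\mathbf B\{(1-\delta_N)\mathrm{Id}-\mathbf C'\}\mathbf B^T .$$

Taylor's formula shows that $\mathbf e=\theta(\beta_h)-\mathbf m$ has $|\mathbf e|\to0$ and that $\|\mathbf V(\beta_h)-\mathbf V\|\to0$. Fix $\tau\in(0,1)$ and define $\Delta$ by

$$\tau\Delta=\mathbf V(\beta_h)-\mathbf V+(1-\tau)(\mathbf D-\mathbf e\mathbf e^T/\tau).$$

This matrix has bounded norm, its diagonal tends to zero, and $\Delta\succeq-o(1)\mathrm{Id}$. For large $N$, Lemma 2.1 gives a law $\nu$ that realizes $(\mathbf m+\mathbf e/\tau,\mathbf V+\Delta)$.

The mixture $(1-\tau)Q_NF'+\tau\nu$ has mean $\theta(\beta_h)$. Off the diagonal, its covariance is

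$$(1-\tau)(\mathbf V-\mathbf D)+\tau(\mathbf V+\Delta)+(1-\tau)\mathbf e\mathbf e^T/\tau=\mathbf V(\beta_h).$$

So it belongs to $\mathcal M(h)$, and it is within $\tau+o(1)$ of $Q_NF$. Since $\tau$ is arbitrary, the theorem follows. □

These laws may have dependence extending across the whole map. For normal $F$ that feature can be removed. The proof of the following theorem is in the Appendix.

THEOREM 2.2. *Let Assumptions 2.1–2.3 hold, and choose any $\mu_N\in\mathcal M(0)$, $\delta_0>0$ and $r>0$. There is a constant $M$ such that, for every finite set $\mathcal H\subset R^p$ and all large $N$, one can find a kernel $Q_N$ and laws $\mu_{N,h}\in\mathcal M(h)\cap\mathcal W(M)$ satisfying, for all $h\in\mathcal H$:*

(a) *$\|\mu_{N,h}-Q_N\mathcal N(h,\mathrm{Id})\|\le\delta_0$;*

(b) *on each set of sites of diameter at most $r$, the marginals of $\mu_{N,h}$ and $\mu_N$ are within $\delta_0$ in total variation.*

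In the other direction, the QL estimate supplies the single observation. The next lemma follows standard lines.

LEMMA 2.3. *Under Assumptions 2.1 and 2.2, uniformly over $|h|\le H$ and $\mu\in\mathcal M(h)$,*

$$\mathbf R^{-1}(\hat\beta-\beta_h)=\mathbf G_N+o_P(1),$$

*where $\mathbf G_N=\mathbf R^T\mathbf U(\beta_h)$ has mean zero and covariance tending to $\mathrm{Id}$. If Assumption 2.3 also holds, then $\mathbf G_N\to\mathcal N(0,\mathrm{Id})$ in law, uniformly over $\mathcal M(h)\cap\mathcal W(M)$ for each $M$.*

PROOF. Near $\beta^*$, the matrix $\mathbf V^{-1}\mathbf P=\Sigma^{-1/2}\Gamma^{-1}\Sigma^{1/2}\mathbf T$ and its first two derivatives have norm $O(\sqrt N)$. With $\mathbf Z=\mathbf Y-\theta(\beta_h)$, we have $|\mathbf Z|\le\sqrt N$ and $\operatorname{var}(\mathbf a^T\mathbf Z)\le K|\mathbf a|^2$ for every $\mathbf a$. Taylor's formula gives

$$\mathbf U(\beta_h+t)=\mathbf U(\beta_h)-\mathbf I(\beta_h)t+O_P(\sqrt N|t|)+O(N|t|^2).\tag{2.1}$$

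Since $\mathbf U(\beta_h)=O_P(\sqrt N)$, Brouwer's theorem provides, with probability tending to one, a root with $t=O_P(N^{-1/2})$. The ordinary logistic estimate is $\sqrt N$-consistent, because its criterion is concave with curvature of order $N$ and its score $\mathbf T^T\mathbf Z$ is $O_P(\sqrt N)$. Hence $\hat\beta$ is $\sqrt N$-consistent, and (2.1) gives the expansion.

Any $k$ sites of diameter $D>0$ split into two groups at distance at least $D/k$. Their joint cumulant would vanish if the groups were independent, so in $\mathcal W(M)$ it is $O(e^{-D/(kM)})$. For bounded weights $\mathbf a$, the $k$th cumulant of $N^{-1/2}\mathbf a^T\mathbf Z$ is therefore $O(N^{1-k/2})$, and such sums are asymptotically normal.

Finally, approximate $1/x$ uniformly by a polynomial $f$ on a fixed compact interval of positive numbers containing the spectrum of $\mathbf V(\beta_h)$. The absolute row sums of this matrix are bounded, so $f(\mathbf V(\beta_h))\mathbf P(\beta_h)$ has bounded entries. Replacing the inverse by $f$ changes $\mathbf G_N$ by a term of arbitrarily small variance. □

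We can now state the main result. A *loss* is a bounded, uniformly continuous function $\ell\ge0$ on $R^p$ whose sublevel sets are symmetric and convex. Procedures may be randomized, and $\mathbf G$ denotes a standard normal vector.

THEOREM 2.3. (a) *Under Assumptions 2.1–2.3, every sequence of estimates $\tilde\beta$ and every loss satisfy*

$$\sup_{M,H}\ \liminf_{N\to\infty}\ \sup_{|h|\le H}\ \sup_{\mu\in\mathcal M(h)\cap\mathcal W(M)}E_\mu\,\ell\{\mathbf R^{-1}(\tilde\beta-\beta_h)\}\ \ge\ E\ell(\mathbf G).$$

*The QL estimate attains equality, also with $\limsup$ in place of $\liminf$. Both statements remain true if $\mu$ is restricted to a neighborhood of the form in Theorem 2.2(b).*

(b) *Under Assumptions 2.1 and 2.2 alone,*

$$\sup_{b,H}\ \liminf_{N\to\infty}\ \sup_{|h|\le H}\ \sup_{\mu\in\mathcal M(h)}E_\mu\min\{b,\ |\mathbf R^{-1}(\tilde\beta-\beta_h)|^2\}\ \ge\ p,$$

*and the QL estimate again attains equality.*

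PROOF. Consider one observation from $\mathcal N(h,\mathrm{Id})$. By Anderson's lemma, the Bayes risk under the prior $\mathcal N(0,v\,\mathrm{Id})$ tends to $E\ell(\mathbf G)$ as $v\to\infty$. The risk functions of all procedures are bounded and uniformly equicontinuous in $h$, so the prior can be discretized. There are thus finite sets $\mathcal H$ on which the minimax risk is arbitrarily close to $E\ell(\mathbf G)$.

Pass the observation through the kernel of Theorem 2.2, and compute $\mathbf R^{-1}(\tilde\beta-\beta^*)$ from the output. This is an estimate of $h$ whose risk is within $\delta_0\sup\ell$ of the risk of $\tilde\beta$ under $\mu_{N,h}$. Since $\delta_0$ is arbitrary, the lower bound in (a) follows.

For (b), use Theorem 2.1 in the same way and let $b\to\infty$. Lemma 2.3 gives both upper bounds. □

The lower bounds treat $\Gamma$ as known. On a complete grid, stationarity is enough to attain the bound in (a) without a variogram model.

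COROLLARY 2.1. *Let Assumptions 2.1–2.3 hold on a complete grid whose sides exceed $2r_N$, where $r_N=(\log N)^2$. Suppose that $\gamma_{ij}=\gamma(\mathbf s_i-\mathbf s_j)$ with $\gamma$ unknown. At each nonzero lag $u$ of length at most $r_N$, estimate $\gamma(u)$ by the average product of Pearson residuals from the ordinary logistic fit. Use zero at longer lags. The QL estimate based on the resulting $\hat\Gamma$ attains the bound in Theorem 2.3(a).*

PROOF. In $\mathcal W(M)$, each average computed at the true parameter is unbiased and has variance $O(r_N^d/N)$. Using the fitted parameter changes it by $O_P(N^{-1/2})$, uniformly in $u$. The errors $e_u$ therefore satisfy $\sum_u|e_u|=o_P(N^{-1/3})$. The omitted lags contribute $O(N^{-2})$ in norm. If $\mathbf S_u$ is the indicator matrix of lag $u$, then

$$\hat\Gamma^{-1}-\Gamma^{-1}=-\sum_ue_u\Gamma^{-1}\mathbf S_u\Gamma^{-1}+o_P(N^{-2/3})$$

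in operator norm. In the quasi-score at $\beta_h$, each $e_u$ multiplies a centered linear statistic of variance $O(N)$. The largest of these is $O_P(r_N^{d/2}\sqrt N)$. So the quasi-score changes by $o_P(\sqrt N)$, while its derivative changes by $o_P(N)$ near $\beta^*$. The argument following (2.1) gives the same expansion as before. □

**3. Application to tests of independence.** Let $x_i$ indicate one species and $Y_i$ the other, and condition on the $x_i$. As in [12], take $\operatorname{logit}\theta_i=\beta_1x_i+\beta_2$, so that the hypothesis of interest is $\beta_1=0$. We first check Assumption 2.2 for the correlations used there.

LEMMA 3.1. *For distinct sites in $Z^2$, let $\gamma_{ij}=a\rho^{d_{ij}}$ for $i\neq j$, where $0<\rho<1$ and $d_{ij}$ is the distance in any fixed norm. Suppose that all $\mathbf t_i^T\beta^*$ lie in an interval of length $\Omega$. Then Assumption 2.2 holds if $0<a<e^{-\Omega/2}$. At the independence hypothesis it holds for every $a\in(0,1)$.*

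PROOF. The row sums of $\Gamma$ are bounded. Every planar norm is a mixture of absolute values of linear forms. Hence there is a Poisson line process that leaves sites $i$ and $j$ unseparated with probability $\rho^{d_{ij}}$. As in Switzer [18], color its cells independently, with logit at the midpoint of the interval. The colors $\zeta_i$ have correlations $\rho^{d_{ij}}$.

Two binary variables whose logits differ by $x$ can have any correlation in $[0,e^{-|x|/2}]$. We may therefore draw the $Y_i$ independently given the colors, each depending only on $\zeta_i$, with mean $\theta_i$ and $\operatorname{corr}(Y_i,\zeta_i)=e^{-\Omega/4}$. Their correlations are $e^{-\Omega/2}\rho^{d_{ij}}$. □

In the next theorem, an asymptotic error probability is the $\limsup$ of the worst error over the relevant laws with $|h|\le H$. Bounds on it are required for every $H$. Parts (a) and (b) take $\beta_1^*=0$ and $x>0$.

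THEOREM 3.1. *Let Assumptions 2.1 and 2.2 hold.*

(a) *Add Assumption 2.3. Among tests of $\beta_1=0$ with asymptotic size at most $\alpha$ in every $\mathcal W(M)$, the two-sided QL Wald test minimizes the supremum over $M$ and $H$ of the asymptotic type II error at $|\beta_1|=x\,\mathrm{se}$.*

(b) *Suppose that only the two moments are specified. Let $\alpha,\alpha'>0$ and $s=\alpha+\alpha'<1$. Tests of $\beta_1=0$ against $\beta_1\ge x\,\mathrm{se}$ with asymptotic errors at most $\alpha$ and $\alpha'$ exist if and only if*

$$x^2\ge\frac{s(1-s)}{\alpha\alpha'}.\tag{3.1}$$

(c) *Suppose that only the two moments are specified, and let $0<\alpha\le1/3$. Confidence sets $C_N$ for $\beta_1$ with asymptotic noncoverage at most $\alpha$ satisfy*

$$\sup_H\ \liminf_{N\to\infty}\ \sup_{|h|\le H}\ \sup_{\mu\in\mathcal M(h)}\frac{E_\mu\operatorname{length}(C_N)}{\mathrm{se}}\ge\frac4{3\sqrt\alpha}.$$

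*The interval $\hat\beta_1\pm\mathrm{se}\sqrt{\upsilon/\alpha}$, with $\upsilon$ an independent uniform variable on $(0,1)$, is valid and attains this bound.*

PROOF. (a) Apply Theorem 2.2 with $\mathcal H$ consisting of $0$ and $(\pm x,0,\dots,0)$. In the normal problem, the Neyman–Pearson test against the equal mixture of the two alternatives rejects for large $|w_1|$. Its power is continuous in its level, so we may let $\delta_0\to0$. By Lemma 2.3, the Wald test attains this power.

In (b) and (c), laws on the line are placed on the first axis of $R^p$.

(b) Put $u=s/(\alpha'x)$ and $v=s/(\alpha x)$, so that $1/u+1/v=x$. Let $F_0$ give mass $q_0=u^2/(1+u^2)$ to $1/u$ and the rest to $-u$. Let $F_1$ give mass $q_1=v^2/(1+v^2)$ to $1/u$ and the rest to $x+v$. These laws have means $0$ and $x$ and unit variances.

Because of the common atom, the errors $e_0,e_1$ of any test between them satisfy $e_0/q_0+e_1/q_1\ge1$. Theorem 2.1 therefore gives

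$$1\le\alpha/q_0+\alpha'/q_1=s+x^2\alpha\alpha'/s,$$

which is (3.1).

For the converse we may assume equality in (3.1). Put $A=(1+u^2)/\alpha$ and $A'=(1+v^2)/\alpha'$. Then $A+A'=(x+u+v)^2$. Reject with probability $\phi(\hat\beta_1/\mathrm{se})$, where

$$\phi(w)=\min\{1,(w+u)_+^2/A\}.$$

Clearly $\phi(w)\le(w+u)^2/A$, and the Cauchy–Schwarz inequality gives $1-\phi(w)\le(w-x-v)^2/A'$. Since $\phi$ is nondecreasing, bounded and Lipschitz, Lemma 2.3 yields both error bounds.

(c) The coverage of the stated interval is $E(1-\alpha G_{N,1}^2)_++o(1)\ge1-\alpha-o(1)$. Its expected length is $4\,\mathrm{se}/(3\sqrt\alpha)$.

For the lower bound, express $C_N$ on the scale of $h_1$ and put $z=\alpha^{-1/2}$. Let $L_N(w)$ be the expected length of $C_N\cap[w-z,w+z]$ under $Q_N(w)$. Let $F_h$ put mass $1-3\alpha$ at $h$ and spread the rest uniformly on $[h-z,h+z]$. Its variance is one, so by Theorem 2.1 the coverage under $Q_NF_h$ is at least $1-\alpha-o(1)$. The atom contributes at most $1-3\alpha$. Averaging over $h\in[-H,H]$ gives

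$$2\alpha-o(1)\le\frac{3\alpha}{2z}\cdot\frac1{2H}\int_{-H-z}^{H+z}L_N(w)\,dw .$$

Thus $L_N(w)\ge(4z/3)H/(H+z)-o(1)$ for some $|w|\le H+z$. Since the truncated length is bounded, Theorem 2.1 applied to the point mass at $w$ transfers this bound to a law in $\mathcal M(w)$. Now let $H\to\infty$. □

The one-dimensional ingredients have earlier sources. The interval in (c) is the randomized Chebyshev interval of Ramdas and Manole [17], and $F_h$ is the extremal law in Gauss's inequality. Two-point laws with a common atom appear in Nishiyama's bound on total variation [16]. That pairwise conditions do not imply a normal limit is also well known [9]. What Theorem 3.1 adds is that no other use of the $N$ binary responses improves these limits.

The cost of specifying only two moments is appreciable. A one-sided 5% test with 80% power needs $x^2=6.18$ in the normal limit, and $x^2=18.75$ by (3.1). This is about three times as much information. For the Lansing Woods data, Lin and Clayton report a Wald statistic of 6.76. At that value the 95% interval in (c) excludes zero with probability only 0.34. The significance of their Wald test thus rests on weak dependence as well as on the variogram. Their fitted model has $a=1$, which Lemma 3.1 does not cover, so we do not claim optimality for that particular fit.

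**4. Discussion.** Under Assumptions 2.1–2.3, the matrix $\mathbf P^T\mathbf V^{-1}\mathbf P$ is the minimax information of the marginal model. This is compatible with the gains from quadratic estimating equations at particular laws. Theorem 2.3(a) shows that such gains cannot be uniform, even over mixing fields that have exactly the assumed correlations and nearly the same local distributions. In the construction, the covariance varies slightly from one large patch to another, and this variation hides its dependence on $\beta$.

Two restrictions should be kept in mind. The constant $M$ in Theorem 2.2 depends on the accuracy required, and we have not determined the minimax risk for a fixed $M$. Also, Assumption 2.2 excludes correlations on the boundary of what binary variables can attain, where the constraints themselves may carry information.

## APPENDIX

Here we prove Theorem 2.2. The plan is to divide the sites into large random cells and apply Lemma 2.2 in each.

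We use the partition of Miller, Peng and Xu [14]. Give each site $k$ an independent exponential variable $\omega_k$ of rate $\kappa\le1/(4K)$. Assign site $i$ to the center $k$ that maximizes the score $\omega_k-\operatorname{dist}(i,k)$. Sites with the same center form a cell. The center $k$ of $i$ satisfies $\operatorname{dist}(i,k)\le\omega_k$, since $i$ itself has a nonnegative score.

LEMMA A.1. (a) *The sites within distance $r$ of a given site lie in one cell with probability at least $e^{-2\kappa r}$.*

(b) *Attach an arbitrary binary law to each possible cell, and fill the cells independently given the partition. The resulting law belongs to $\mathcal W(M)$, where $M$ depends only on $\kappa$ and $d$.*

PROOF. (a) By lack of memory, the winning score at the given site exceeds all others by more than $2r$ with probability at least $e^{-2\kappa r}$. The same center then wins at all sites within distance $r$.

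(b) Generate the responses in the cell with center $k$ from an independent uniform variable $\upsilon_k$. Fix a site $i$ and $l>0$. Outside an event of probability $O(e^{-\kappa l})$,

$$\omega_k\le l+\operatorname{dist}(i,k)/2\quad\text{for all }k.$$

In that case the center of any site $j$ is within $2l+\operatorname{dist}(i,j)$ of $j$. In particular, the center of $i$ is within $2l$ of $i$ and has $\omega_k\le2l$, so its cell lies within $4l$ of $i$. Every site within $4l$ of $i$ has its center within $10l$ of $i$.

Setting $\omega_k=0$ beyond distance $10l$ therefore leaves $Y_i$ unchanged. The modified response depends only on the $(\omega_k,\upsilon_k)$ within that distance. With $l=\operatorname{dist}(A,A')/21$, the modified responses on $A$ and $A'$ are independent. A union bound completes the proof. □

Let $p_{ij}$ be the probability that $i$ and $j$ share a cell, and define $\tilde V_{ij}(\beta)=V_{ij}(\beta)/p_{ij}$. By Lemma A.1(a) and Assumption 2.3, $\tilde{\mathbf V}$ and its first two derivatives have bounded absolute row sums, uniformly in $N$ and $\kappa$. A subscript $C$ denotes restriction to a cell, and $\mathbf I_C=\mathbf P_C^T\mathbf V_C^{-1}\mathbf P_C$.

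LEMMA A.2. *As first $N\to\infty$ and then $\kappa\to0$, the upper limits of*

$$\|\tilde{\mathbf V}-\mathbf V\|,\qquad N^{-1}E(\text{number of cells}),\qquad N^{-1}E\Big\|\sum_C\mathbf I_C-\mathbf I\Big\|$$

*are zero.*

PROOF. The first quantity is at most

$$\chi=\max_i\sum_j|V_{ij}|(e^{2\kappa\operatorname{dist}(i,j)}-1),$$

which tends to zero with $\kappa$, uniformly in $N$.

For the second, divide the grid into at most $KN/b^d$ boxes with sides between $b$ and $2b$. The sites of a box are split with probability at most $4\kappa b$. The expected number of cells is thus at most $N(K/b^d+4\kappa b)$. Take $b$ large and then $\kappa$ small.

For the third, let $\bar{\mathbf V}$ be the block diagonal part of $\mathbf V$ along the cells. Then

$$\sum_C\mathbf I_C-\mathbf I=(\bar{\mathbf V}^{-1}\mathbf P)^T(\mathbf V-\bar{\mathbf V})\mathbf V^{-1}\mathbf P .$$

Both $\bar{\mathbf V}^{-1}\mathbf P$ and $\mathbf V^{-1}\mathbf P$ have norm $O(\sqrt N)$. For a column $\mathbf a$ of the latter, the Cauchy–Schwarz inequality gives

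$$E|(\mathbf V-\bar{\mathbf V})\mathbf a|^2\le\sum_i\Big(\sum_j|V_{ij}|\Big)\sum_j|V_{ij}|(1-p_{ij})a_j^2=O(\chi N).\qquad\square$$

PROOF OF THEOREM 2.2. *Step 1: constants.* Fix a small $\delta>0$, and take $\varepsilon$ from Lemma 2.2. Choose $\lambda\ge pK^2/\varepsilon^2$ so large that $\lambda^{-1/2}\sum_k\|\partial_k\tilde{\mathbf V}\|\le\varepsilon/2$ for all $N$ and $\kappa$, where $\partial_k=\partial/\partial\beta_k$. Since $\|\mathbf R\|^2=O(1/N)$, Lemma A.2 lets us choose $\kappa\le\delta/(2r)$ so that, for large $N$,

$$\|\tilde{\mathbf V}-\mathbf V\|\le\varepsilon/2,\qquad E\Big\|\mathbf R^T\sum_C(\mathbf I_C+2\lambda\,\mathrm{Id})\mathbf R-\mathrm{Id}\Big\|\le\delta^2.\tag{A.1}$$

We shall give each possible cell a law that realizes $(\theta_C(\beta_h),\tilde{\mathbf V}_C(\beta_h))$. Filling the cells independently then defines $\mu_{N,h}$. This law has covariances $p_{ij}\tilde V_{ij}(\beta_h)=V_{ij}(\beta_h)$, so it lies in $\mathcal M(h)$. By Lemma A.1(b), it also lies in $\mathcal W(M)$, with $M$ independent of $N$ and $\mathcal H$.

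Each cell law will be a mixture of laws obtained by applying Lemma 2.2 to the marginal of $\mu_N$ on that cell. On a set of diameter $r$, the distance between $\mu_{N,h}$ and $\mu_N$ is then at most $2\kappa r+2\delta(2r+1)^d$. This proves (b) when $\delta$ is small.

*Step 2: states of a cell.* Consider a cell of size $n\le N^{1/8}$. With $Z_i=Y_i-\theta_i(\beta^*)$, describe a law on the cell by the vector of its $q=n(n+1)/2$ moments $EZ_i$ and $EZ_iZ_j$, $i<j$. This vector is linear in the law. Let $\mathbf m(t)$ be its required value at $\beta^*+t$. Uniformly over entries,

$$\mathbf m(t)=\Big(\mathbf P_Ct,\ \tilde{\mathbf V}_C+\sum_kt_k\partial_k\tilde{\mathbf V}_C\Big)+O(|t|^2).\tag{A.2}$$

Put $\mathbf J=\mathbf I_C+\lambda\,\mathrm{Id}$ and $\mathbf B=\mathbf P_C\mathbf J^{-1/2}$. Then $\mathbf B\mathbf B^T\preceq\mathbf V_C$, and the rows of $\mathbf B$ have length at most $\varepsilon/\sqrt p$. The cell is given a hidden state. To each state we attach a law from Lemma 2.2 that does not depend on $t$.

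The *main states* are the pairs $(w,\xi)\in\{-1,1\}^p\times\{-1,1\}^p$. At $t=0$ they share probability $1-\delta$ equally. The law of $(w,\xi)$ realizes

$$\Big(\theta_C+\sqrt{1-\delta}\,\mathbf Bw,\ \ \tilde{\mathbf V}_C-(1-\delta)\mathbf B\mathbf B^T+\lambda^{-1/2}\sum_k\xi_k\partial_k\tilde{\mathbf V}_C\Big).$$

Its moments $EZ_iZ_j$ are the off-diagonal entries of

$$\tilde{\mathbf V}_C+(1-\delta)\mathbf B(ww^T-\mathrm{Id})\mathbf B^T+\lambda^{-1/2}\sum_k\xi_k\partial_k\tilde{\mathbf V}_C.$$

There are also $2q$ *auxiliary states*, which at $t=0$ share probability $\delta$ equally. Their moment vectors are obtained from $\mathbf m(0)$ by changing one entry by $\pm\varepsilon/2$. At $t=0$, the mixture over all states has moment vector $\mathbf m(0)$.

*Step 3: moving the parameter.* Let $t=\mathbf Rh$. Multiply the probability of each main state by $1+t^T\mathbf g_C$, where

$$\mathbf g_C=(1-\delta)^{-3/2}\mathbf J^{1/2}w+(1-\delta)^{-1}\lambda^{1/2}\xi .$$

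Put $\mathbf g_C=0$ on the auxiliary states. Odd moments of the signs vanish. The change therefore preserves total probability and adds exactly $(\mathbf P_Ct,\sum_kt_k\partial_k\tilde{\mathbf V}_C)$ to the moment vector.

By (A.2), each entry now has an error $O(1/N)$. Remove it by transferring probability $O(1/N)$ between the two auxiliary states for that entry. The mixture then has moment vector exactly $\mathbf m(t)$. Relative to $t=0$, the state has likelihood ratio $1+t^T\mathbf g_C+e_C$, where both added terms are centered and

$$|t^T\mathbf g_C|=O\{(n/N)^{1/2}\},\qquad |e_C|=O(n^2/N).\tag{A.3}$$

In particular, all probabilities are positive for large $N$. Direct calculation gives

$$E\,\mathbf g_C\mathbf g_C^T\preceq(1-\delta)^{-2}(\mathbf I_C+2\lambda\,\mathrm{Id}).\tag{A.4}$$

For a cell larger than $N^{1/8}$, Lemma 2.2 with $\mathbf B=0$ realizes the required moments directly, by a law that may depend on $h$.

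*Step 4: comparison with a normal observation.* Put $\varrho=(1+\delta)/(1-\delta)^2$. Call a partition good if all its cells have size at most $N^{1/8}$ and

$$\mathbf F_N=\mathbf R^T\sum_CE(\mathbf g_C\mathbf g_C^T)\,\mathbf R\preceq\varrho\,\mathrm{Id}.$$

We have $\max_k\omega_k=O_P(\log N)$. Together with (A.1), (A.4) and Markov's inequality, this shows that the partition is good with probability at least $1-\delta-o(1)$.

Take any sequence of good partitions, and a subsequence on which $\mathbf F_N\to\mathbf F$. The states are independent. By (A.3), $\max_C|t^T\mathbf g_C|\to0$ and $\sum_CEe_C^2\to0$. Expanding the logarithm and applying Lindeberg's theorem, we find that under $h=0$ the log likelihood ratio of all the states is

$$h^T\mathbf S_N-\tfrac12h^T\mathbf Fh+o_P(1),\qquad \mathbf S_N=\mathbf R^T\sum_C\mathbf g_C\to\mathcal N(0,\mathbf F).$$

The limits are the log likelihood ratios of the family $\mathcal N(\mathbf Fh,\mathbf F)$. For a finite parameter set, joint convergence in law of the likelihood ratios to those of a mutually absolutely continuous family implies convergence in Le Cam's distance [11]. Hence some kernels carry $\mathcal N(\mathbf Fh,\mathbf F)$ to the law of the states with total variation error tending to zero for all $h\in\mathcal H$.

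Since $\mathbf F\preceq\varrho\,\mathrm{Id}$, an observation from $\mathcal N(\mathbf Fh,\mathbf F)$ can be produced from $\mathbf W\sim\mathcal N(h,\varrho^{-1}\mathrm{Id})$. One adds independent $\mathcal N(0,\mathbf F-\mathbf F^2/\varrho)$ noise to $\mathbf F\mathbf W$. The sequence of partitions was arbitrary, so the states can be simulated from $\mathbf W$ with error $o(1)$, uniformly over good partitions.

The kernel $Q_N$ draws a partition and, if it is good, simulates the states from its input and fills each cell from the law attached to its state. Otherwise it returns a fixed vector. None of these operations uses $h$. Therefore

$$\max_{h\in\mathcal H}\|\mu_{N,h}-Q_N\mathcal N(h,\mathrm{Id})\|\le\delta+\|\mathcal N(0,\mathrm{Id})-\mathcal N(0,\varrho^{-1}\mathrm{Id})\|+o(1).$$

For small $\delta$ and large $N$ this is below $\delta_0$, which proves (a). □
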